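# How much branching do valid and consistent lower bounds for multistage stochastic programs require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sampled scenario trees support a lower bound for a multistage stochastic program that is valid for every law of the data and consistent in mean, when the bound may be any function of the sample. Decision sets are compact, the shape of the tree is fixed in advance, and conditional samples are independent. Let $M_t$ be the number of nodes at stage $t$. Such bounds exist for all problems with bounded costs, continuous in the decisions, if and only if $M_{t+1}-M_t\to\infty$ at every stage. For a linear test problem at a given law, and every tree that branches at all stages, we determine the least root mean square error of a valid bound within a factor of 1.08. For nonnegative lower semicontinuous costs we show that, when some stages do not branch, no valid bound exceeds in expectation the value of an explicit relaxation of nonanticipativity. This value is attained in the limit if each remaining stage branches in a growing number of independent subtrees.

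**Key words:** Multistage stochastic programming, Conditional sampling, Statistical bounds, Consistent estimators, Information relaxation

## 1 Introduction

The quality of a solution of a stochastic program is usually assessed by comparing its simulated cost with a statistical lower bound for the optimal value. For two-stage programs, the optimal value of the sample average approximation (SAA) is such a bound [11]. Shapiro [15] showed that in the multistage case the SAA bound remains valid, but is typically inconsistent when computed from independent sample paths. Under regularity conditions it becomes consistent if every node of stage $t$ receives $N_t$ conditionally sampled children and all $N_t\to\infty$. The tree then has $\prod_tN_t$ scenarios.

This leaves open how much of the branching is needed by the SAA, and how much is needed by every valid bound. To state the question, consider the problem

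$$v(P):=\inf\ \mathbb E_P\big[F\big(x_1,x_2(\xi_{[2]}),\dots,x_T(\xi_{[T]}),\xi\big)\big].\tag{1.1}$$

Here $\xi=(\xi_2,\dots,\xi_T)$ is the data process, $P$ is its law, and $\xi_{[t]}:=(\xi_2,\dots,\xi_t)$. The infimum is over Borel policies with values in given nonempty compact sets $X_t$. The cost $F$ is known, while $P$ is accessible only through a sample.

A *tree* is a finite rooted tree with its root at stage 1 and all leaves at stage $T$. It is sampled stage by stage: each node independently receives a value from the conditional law of the next observation, given the history of its parent. We write $M_t$ for the number of nodes at stage $t$, so that $M_1=1$ and $M_T$ is the number of scenarios. Two children of the same node of stage $t$ form a *sibling pair of stage $t$*, and $s_t$ is the number of such pairs. A *branch* is a subtree rooted at a second-stage node.

A *bound* is a Borel function $L$ of the sample that is bounded from below. As in [15], it is *valid* if $\mathbb E_P[L]\le v(P)$, and we require this for every $P$. It has *level* $\alpha$ if $\mathbb P_P(L>v(P))\le\alpha$ for every $P$. The SAA bound is valid in this sense. A sequence of bounds is *consistent* at $P$ if $\mathbb E_P|L-v(P)|\to0$. Convergence with probability one (w.p.1) alone would be too weak a requirement, since one could buy validity by subtracting a huge constant on a rare auxiliary event.

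Our aim is to determine what valid bounds can achieve on a given tree. There are three main results.

- Valid and consistent bounds exist for all bounded costs, continuous in the decisions, exactly when all the *differences* $M_{t+1}-M_t$ tend to infinity (Proposition 3.3). The numbers of children need not grow.
- For a linear test problem at a given law, and any tree with all $s_t>0$, the least root mean square error of a valid bound lies between $0.65$ and $0.71$ times $(\sum_ts_t^{-1/3})^{3/4}$ (Proposition 3.2).
- For nonnegative lower semicontinuous costs, stages without branching impose an explicit ceiling on all valid bounds, for every law, with or without atoms. The ceiling is attained if the other stages branch in a growing number of branches (Propositions 4.1 and 4.2). We also characterize the trees that support consistent bounds of level $\alpha$ (Corollary 4.3).

Several ingredients are known. Lower bounds obtained by penalizing the use of future information are developed in [5, 14]. Their simulation versions, such as [1], already avoid full trees, but become tight by letting inner sample sizes grow. Consistent estimates without a validity guarantee can be computed from paths alone [2].

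The product of two conditionally independent draws is a familiar unbiased estimate of a squared conditional mean [3, 7]. In regression, Barber [4] proved that distribution-free inference on a conditional mean is impossible for nonatomic covariates, and Müller, Luo and Barber [12] proved a corresponding result for lower bounds on the optimal risk. Lee and Barber [10] and Johnson et al. [9] showed that repeated covariates or paired responses remove the obstruction for conditional means. These works are the closest to ours and concern a single conditioning step. We use their resampling and pairing ideas. The recent preprint [17] concerns certification of stopping policies. We have not been able to examine its statements, and it may overlap with our results in that special case.

What we add is the treatment of arbitrary trees and any number of stages, with matching necessary and sufficient conditions. Section 2 collects two duality facts. Section 3 treats trees that branch at every stage, and Section 4 treats those that do not.

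## 2 Multistage dual bounds

Let $\xi_t$ take values in a Borel subset $\Xi_t$ of a Euclidean space. Put $H_t:=\Xi_2\times\dots\times\Xi_t$, with $H_1$ a single point, and $X_{[t]}:=X_1\times\dots\times X_t$. Conditional expectations are computed from fixed Borel transition kernels $P_t(\cdot\mid\xi_{[t]})$. Unless indicated otherwise, sums over $t$ run from $1$ to $T-1$. We use one of the following assumptions.

**(A1)** The function $F:X_{[T]}\times H_T\to[0,+\infty]$ is Borel and lower semicontinuous in $x$.

**(A2)** Assumption (A1) holds, and $F$ is bounded and continuous in $x$.

Constraints are included in (A1) through the value $+\infty$. Thus (A1) covers linear and mixed-integer programs with bounded variables and nonnegative costs, with no recourse assumption. We use the following fact [6, Corollary 1]: if a Borel function is lower semicontinuous in a variable ranging over a compact set, then its minimum over that variable is Borel and is attained by a Borel selection.

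We need dynamic programming for certain relaxations of (1.1). Let $R_t\subset H_t$ be Borel sets with $R_1=H_1$ and $R_T=H_T$, and put

$$\sigma_t(\xi):=\min\{i\ge t:\xi_{[i]}\in R_i\}.$$

An *$R$-policy* is a Borel policy in which $x_t$ may depend on $\xi_{[\sigma_t]}$. If $R_t=H_t$ for all $t$, we recover (1.1). Starting from $W_T:=F$, define

$$V_t(x_{[t-1]},\xi):=\min_{x_t\in X_t}W_t(x_{[t]},\xi),\qquad 
W_t(y,\xi):=\begin{cases}\mathbb E_P[V_{t+1}(y,\xi)\mid\xi_{[t]}],&\xi_{[t]}\in R_t,\\ V_{t+1}(y,\xi),&\xi_{[t]}\notin R_t.\end{cases}\tag{2.1}$$

Note that $V_1$ is a constant.

**Lemma 2.1.** *Suppose that* (A1) *holds.*

(i) *The least expected cost of an $R$-policy is attained and equals $V_1$.*

(ii) *If costs $F_k$ satisfy* (A1) *and increase to $F$, then the corresponding values $V_1$ converge to that of $F$.*

(iii) *Under* (A2), *the functions $g_t:=V_{t+1}-W_t$ are bounded and continuous in $y\in X_{[t]}$, vanish when $\xi_{[t]}\notin R_t$, and satisfy*

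$$\mathbb E_P[g_t(y,\xi)\mid\xi_{[t]}]=0,\qquad \min_x\Big\{F(x,\xi)-\sum_tg_t(x_{[t]},\xi)\Big\}=V_1\quad\text{for all }\xi.$$

*Proof.* By backward induction and Fatou's lemma, $V_t$ and $W_t$ are Borel, lower semicontinuous in the decisions, and depend on $\xi$ only through $\xi_{[\sigma_t]}$. Along an $R$-policy, $x_{[t]}$ is a function of $\xi_{[t]}$ on the event $\{\xi_{[t]}\in R_t\}$, while $W_t=V_{t+1}$ off this event. Hence $\mathbb E[V_{t+1}]=\mathbb E[W_t]\ge\mathbb E[V_t]$, with equality for minimizing selections. This proves (i).

Assertion (ii) follows by backward induction from monotone convergence and the fact that minima of increasing lower semicontinuous functions on a compact set converge to the minimum of the limit.

In (iii), continuity follows from dominated convergence and compactness, and the conditional means vanish by (2.1). Finally,

$$F-\sum_tg_t=V_1+\sum_{t=1}^T(W_t-V_t).$$

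The terms of the last sum are nonnegative, and successive minimization makes all of them zero. $\square$

The next inequality allows penalties whose conditional means do not vanish.

**Lemma 2.2.** *Suppose that* (A1) *holds. Let $g_t(y,\xi)$, $y\in X_{[t]}$, be any bounded Borel functions, continuous in $y$, and put*

$$D(\xi):=\min_x\Big\{F(x,\xi)-\sum_tg_t(x_{[t]},\xi)\Big\}.\tag{2.2}$$

*Then for every $P$,*

$$v(P)\ge\mathbb E_P[D]-\sum_t\mathbb E_P\Big[\max_y\big|\mathbb E_P[g_t(y,\xi)\mid\xi_{[t]}]\big|\Big].\tag{2.3}$$

*Proof.* Along any policy for (1.1) we have $F\ge D+\sum_tg_t$. Take expectations, conditioning the $t$-th term on $\xi_{[t]}$, which determines $x_{[t]}$. $\square$

For every node of a tree we fix a scenario through it, say by always following the first child. A sibling pair of stage $t$ then gives two scenarios $\xi',\xi''$ that share their history up to stage $t$ and are conditionally independent given it. For a bounded vector function $w$ we obtain

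$$\mathbb E\big[\langle w(\xi'),w(\xi'')\rangle\mid\xi_{[t]}\big]=\big\|\mathbb E[w\mid\xi_{[t]}]\big\|^2.\tag{2.4}$$

Together with the inequality $a\le\frac12(\lambda+a^2/\lambda)$, $\lambda>0$, this allows us to bound the last term of (2.3) from a sample.

We also fix nested finite Borel partitions of each $\Xi_t$, indexed by a *level*, that separate points and generate the Borel sets. Dyadic cubes in a growing box, together with the complement of the box, will do. A *cell* is a product of sets from these partitions.

## 3 Trees that branch at every stage

We begin with an explicit bound. Suppose that all $s_t>0$, and put

$$S:=\sum_ts_t^{-1/3}.$$

Let $\phi_t:X_{[t]}\to\mathbb R^p$ be continuous with $\|\phi_t\|\le1$, and let $w_t:H_{t+1}\to\mathbb R^p$ be Borel with $\|w_t\|\le b$, where $b>0$. Define $D$ by (2.2) with $g_t=\langle\phi_t,w_t\rangle$. Let $\bar D$ be the average of $D$ over one scenario from each branch. Let $Z_t$ be the average of $\langle w_t(\xi'),w_t(\xi'')\rangle$ over all sibling pairs of stage $t$. For $\lambda_t>0$ put

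$$L:=\bar D-\frac12\sum_t\Big(\lambda_t+\frac{Z_t}{\lambda_t}\Big).\tag{3.1}$$

**Proposition 3.1.** *Under* (A1) *the bound* (3.1) *is valid. Suppose further that at a given law $P$ we have $\mathbb E_P[w_t\mid\xi_{[t]}]=0$ for all $t$ and $\mathbb E_P[D]=v(P)<\infty$. Then the choice $\lambda_t=b\,s_t^{-1/3}S^{-1/4}$ gives*

$$\big(\mathbb E_P|L-v(P)|^2\big)^{1/2}\le\big(\operatorname{Var}_P[D]/M_2\big)^{1/2}+2^{-1/2}\,b\,S^{3/4}.\tag{3.2}$$

*Proof.* For an arbitrary law put $r_t:=\mathbb E[w_t\mid\xi_{[t]}]$. By (2.4), $\mathbb E[Z_t]=\mathbb E\|r_t\|^2$. Also

$$|\langle\phi_t(y),r_t\rangle|\le\|r_t\|\le\tfrac12\big(\lambda_t+\|r_t\|^2/\lambda_t\big).$$

Validity now follows from Lemma 2.2.

Suppose that all $r_t=0$. Of two distinct sibling pairs, choose one whose stage $t$ is the larger. It contains a node that is not in the other pair. Condition on the values at all other nodes of stages at most $t+1$. The inner product of the chosen pair then has mean zero, and that of the other pair is fixed. Thus all these inner products are centered and uncorrelated, and

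$$\mathbb E\big[(\bar D-L)^2\big]\le\frac14\Big(\sum_t\lambda_t\Big)^2+\sum_t\frac{b^4}{4s_t\lambda_t^2}=\frac{b^2S^{3/2}}2 .$$

The branches are independent, so the triangle inequality gives (3.2). $\square$

The hypothesis is natural for linear programs with constraints $B_tx_{t-1}+A_tx_t=b_t$, $x_t\ge0$, and with $\|x_t\|\le\rho$ on $X_t$. Suppose that there is an optimal dual solution $\pi_t$, with no duality gap and with $B_t^\top\pi_t$ bounded. Take

$$\phi_t=x_t/\rho,\qquad w_t=\rho\big(\mathbb E[B_{t+1}^\top\pi_{t+1}\mid\xi_{[t]}]-B_{t+1}^\top\pi_{t+1}\big).$$

Dual feasibility gives $D\ge\sum_{t=1}^T\langle\pi_t,b_t\rangle$ w.p.1, and hence $\mathbb E[D]=v(P)$. If the multipliers or their conditional means are wrong, the bound (3.1) loses accuracy but stays valid.

We now show that (3.1) is close to optimal. Consider the linear *test problem*

$$\xi_t=(u_t,z_t)\in[0,1]\times\{-1,1\},\qquad X_t=[-1,1],\qquad F(x,\xi)=\sum_t(1+x_tz_{t+1}).\tag{3.3}$$

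Let $P^*$ be the law under which all $u_t$ and $z_t$ are independent and uniform. Then $v^*:=v(P^*)=T-1$. A valid bound has to allow for the possibility that $u_t$ helps to predict $z_{t+1}$.

**Proposition 3.2.** *Consider problem* (3.3). *For every tree with all $s_t>0$,*

$$(2e)^{-1/4}S^{3/4}\le\inf_{L\ \mathrm{valid}}\big(\mathbb E_{P^*}|L-v^*|^2\big)^{1/2}\le2^{-1/2}S^{3/4}.\tag{3.4}$$

*Moreover, for every tree, every valid $L$ and every $t\le T-1$,*

$$\mathbb E_{P^*}|L-v^*|\ge2^{-(M_{t+1}-M_t)}.\tag{3.5}$$

*Proof.* For the upper estimate apply Proposition 3.1 with $\phi_t=x_t$ and $w_t=z_{t+1}$, so that $b=1$ and $D\equiv v^*$.

For the lower estimates we use the second moment method for mixtures [8]. We may assume that $L$ is integrable under $P^*$. Fix numbers $\gamma_t\in[0,1]$ and divide $[0,1]$ into $k$ equal intervals. For $t\ge2$ let $\theta_t(\cdot)$ assign a sign to each interval, and let $\theta_1$ be a single sign. Define $P_\theta$ by keeping each $u_{t+1}$ uniform and independent of the past, and giving $z_{t+1}$, independently of $u_{t+1}$, the conditional mean $\gamma_t\theta_t(u_t)$. Then $v(P_\theta)=v^*-\sum_t\gamma_t$.

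Average the likelihood ratio of the sample, relative to $P^*$, over independent fair choices of all the signs. The result is bounded uniformly in $k$. Once the nodes of each stage lie in distinct intervals, which w.p.1 happens for all large $k$, it equals

$$\Lambda:=\prod_a\ell_a,\qquad \ell_a:=\frac12\prod_{j=1}^{m_a}(1+\gamma_tz^{a,j})+\frac12\prod_{j=1}^{m_a}(1-\gamma_tz^{a,j}).$$

Here $a$ runs over the nonterminal nodes, $t$ is the stage of $a$, and $z^{a,1},\dots,z^{a,m_a}$ are the signs observed at its children. Validity at every $P_\theta$, dominated convergence and $\mathbb E_{P^*}[\Lambda]=1$ give

$$\sum_t\gamma_t\le\mathbb E_{P^*}\big[\Lambda\,(v^*-L)\big].\tag{3.6}$$

If one $\gamma_t$ equals 1 and the others vanish, then $\Lambda\le\prod2^{m_a-1}=2^{M_{t+1}-M_t}$, the product being over the nodes of stage $t$. This proves (3.5).

Under $P^*$ the factors $\ell_a$ are independent, and

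$$\mathbb E[\ell_a^2]=\frac{(1+\gamma_t^2)^{m_a}+(1-\gamma_t^2)^{m_a}}2=\sum_j\binom{m_a}{2j}\gamma_t^{4j}\le\exp\Big\{\binom{m_a}2\gamma_t^4\Big\},$$

because $\binom m{2j}\le\binom m2^j/j!$. Hence $\mathbb E[\Lambda^2]\le\exp\{\sum_ts_t\gamma_t^4\}$. Take $\gamma_t=2^{-1/4}s_t^{-1/3}S^{-1/4}$, which is at most 1 since $S\ge s_t^{-1/3}$. Then $\sum_t\gamma_t=2^{-1/4}S^{3/4}$ and $\mathbb E[\Lambda^2]\le e^{1/2}$. Applying the Cauchy–Schwarz inequality to (3.6) completes the proof. $\square$

The constants in (3.4) do not depend on $T$ or on the tree, and their ratio is $(e/2)^{1/4}<1.08$. For the three-stage tree of [15], with $N_1,N_2\ge2$, the optimal error is of order

$$N_1^{-1/2}+N_1^{-1/4}N_2^{-1/2}.$$

On the same tree the SAA bias in (3.3) is of order $N_1^{-1/2}+N_2^{-1/2}$. So for $N_2=2$ the SAA bound is inconsistent, while the best valid bound has error of order $N_1^{-1/4}$.

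Proposition 3.2 measures the cost of verifying a good penalty, since the bound may be tuned to $P^*$. In the next result the penalty is learned from the sample, and one sequence of bounds serves for all laws.

**Proposition 3.3.** *Consider a sequence of trees. If*

$$M_{t+1}-M_t\to\infty,\qquad t=1,\dots,T-1,\tag{3.7}$$

*then every problem satisfying* (A2) *has a sequence of valid bounds that is consistent at every $P$. If* (3.7) *fails, then no sequence of valid bounds for problem* (3.3) *is consistent at $P^*$.*

*Proof.* The second assertion follows from (3.5). For the first, scale $F$ so that $0\le F\le1$, and let

$$q:=\big\lfloor\min_t(M_{t+1}-M_t)/(2T)\big\rfloor.$$

Then $q\to\infty$, and we put $L:=0$ while $q=0$.

A node with $m$ children provides at least $(m-1)/2$ disjoint sibling pairs. We can therefore choose $q$ disjoint *test pairs* at each stage. They meet at most $Tq$ branches, while $M_2\ge2Tq+1$. From distinct remaining branches take $T-1$ *training batches* of $q$ scenarios each, and one more scenario $\xi^0$. These scenarios are independent of each other and of the test pairs.

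*Step 1: learning the penalty.* We use partition regression in the manner of Stone [16]. Let the level of the partitions tend to infinity so slowly that $H_T$ has $o(q)$ cells. For a bounded Borel map $Y:H_T\to C(X_{[t]})$, let $\mathcal A_tY(h)$ be the average of $Y$ over those scenarios of batch $t$ whose history lies in the cell of $h\in H_t$. An empty average is zero. Norms are sup-norms, and $\xi$ denotes a scenario independent of the batches. Conditioning on cells gives

$$\mathbb E\|\mathcal A_tY(\xi_{[t]})\|\le\mathbb E\|Y(\xi)\|.\tag{3.8}$$

We claim that

$$\mathbb E\big\|\mathcal A_tY(\xi_{[t]})-\mathbb E[Y\mid\xi_{[t]}]\big\|\to0.\tag{3.9}$$

The space $C(X_{[t]})$ is separable, and conditional expectation also satisfies (3.8). By approximation with simple functions it is therefore enough to consider real $Y$ with $|Y|\le1$. If $n_C$ training histories fall in the cell $C$, then

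$$\mathbb E\big|\mathcal A_tY-\mathbb E[Y\mid\text{cell}]\big|^2\le\sum_CP(C)\,\mathbb E\Big[\frac2{n_C+1}\Big]\le\frac{2\,\#\{\text{cells}\}}{q+1}\to0.$$

Also $\mathbb E[Y\mid\text{cell}]\to\mathbb E[Y\mid\xi_{[t]}]$ in mean, by martingale convergence. This proves (3.9).

Let $V_t,W_t,g_t$ be as in Lemma 2.1, with all $R_t=H_t$. Define

$$\hat W_T:=F,\qquad \hat V_t:=\min_{x_t}\hat W_t,\qquad \hat W_t:=\mathcal A_t\hat V_{t+1},\qquad \hat g_t:=\hat V_{t+1}-\hat W_t.$$

Since $\hat V_{t+1}$ is independent of batch $t$, inequality (3.8) yields

$$\mathbb E\|\hat W_t-W_t\|\le\mathbb E\|\hat V_{t+1}-V_{t+1}\|+\mathbb E\|\mathcal A_tV_{t+1}-W_t\|.$$

Minimization does not increase sup-norm distances. By (3.9) and backward induction, we obtain for every $P$

$$|\hat g_t|\le1,\qquad\mathbb E\|\hat g_t(\cdot,\xi)-g_t(\cdot,\xi)\|\to0.\tag{3.10}$$

*Step 2: testing the penalty.* Fix $t$. Let $r(y,\xi_{[t]})$ be the conditional mean of $\hat g_t(y,\xi)$ given $\xi_{[t]}$ and the batches. Let $Y_j$ be a finite $1/j$-net of $X_{[t]}$, and put $\operatorname{osc}_jf:=\sup_{\|y-y'\|\le1/j}|f(y)-f(y')|$. For a test pair of stage $t$ define

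$$\chi_j:=\operatorname{osc}_j\hat g_t(\cdot,\xi')+\frac1{2j}+\frac j2\sum_{y\in Y_j}\hat g_t(y,\xi')\,\hat g_t(y,\xi'').$$

Then $|\chi_j|\le c_j:=3+j|Y_j|$. By (2.4), the conditional mean of $\chi_j$, given the common history and the batches, is at least

$$\operatorname{osc}_jr+\max_{y\in Y_j}|r|\ge\max_y|r|.$$

Let $\bar\chi_j$ be the average of $\chi_j$ over the $q$ test pairs. Let $\Delta_j$ be its conditional mean given the batches and all values at stages up to $t$. The pairs are disjoint, so they are conditionally independent, and $\mathbb E|\bar\chi_j-\Delta_j|\le c_j/\sqrt q$. Choose $J=J(q)\to\infty$ so slowly that $\eta:=q^{-1/2}\sum_{j\le J}c_j\to0$, and put

$$\Gamma_t:=\min_{j\le J}\bar\chi_j+\eta.$$

We have $\mathbb E|\min_{j\le J}\bar\chi_j-\min_{j\le J}\Delta_j|\le\eta$. Every $\Delta_j$ is at least the average of $\max_y|r|$ over the histories of the test pairs. Each of these histories is distributed as $\xi_{[t]}$ and is independent of the batches. Consequently,

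$$\mathbb E[\Gamma_t]\ge\mathbb E\big[\max_y|r|\big],\qquad\mathbb E|\Gamma_t|\le\mathbb E[\chi_j]+2\eta\quad(j\le J).\tag{3.11}$$

For fixed $j$, it follows from (2.4), (3.10) and $\mathbb E[g_t\mid\xi_{[t]}]=0$ that

$$\mathbb E[\chi_j]\to\mathbb E[\operatorname{osc}_jg_t(\cdot,\xi)]+\frac1{2j}.$$

This limit tends to zero as $j\to\infty$, by dominated convergence. Hence $\mathbb E|\Gamma_t|\to0$.

*Step 3: the bound.* Define $\hat D$ by (2.2) with the penalties $\hat g_t$, and put

$$L:=\hat D(\xi^0)-\sum_t\Gamma_t.$$

Lemma 2.2, applied conditionally on the batches, and the first inequality in (3.11) show that $L$ is valid. By Lemma 2.1(iii),

$$|\hat D(\xi^0)-v(P)|\le\sum_t\|\hat g_t(\cdot,\xi^0)-g_t(\cdot,\xi^0)\|.$$

Consistency now follows from (3.10) and Step 2. $\square$

Let us point out two consequences. First, (3.7) holds for $N$ independent paths if, for each stage $t=2,\dots,T-1$, we add a second continuation at that stage to $\lfloor\log N\rfloor$ of them. This tree has $N+o(N)$ scenarios, and for large $N$ no branch needs more than two.

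Second, under (A2) *upper* bounds need no branching beyond the root. The policy that successively minimizes the functions $\hat W_t$ has expected excess cost at most $2\sum_t\mathbb E\|\hat W_t-W_t\|\to0$. Its average cost over a growing number of fresh paths is therefore a valid and consistent upper bound.

## 4 Trees with unbranched stages

Let $\mathcal B\subset\{1,\dots,T-1\}$, with $1\in\mathcal B$, be the set of stages at which branching is allowed. One might expect that nonanticipativity is lost at all other stages. However, as noted in [15] for finitely many scenarios, distinct nodes may receive equal histories, and such coincidences act as branching. The following definition accounts for them.

Let $\tau(t)$ be the largest element of $\mathcal B$ not exceeding $t$. For $t\le T-1$ put

$$p_t(\xi_{[t]}):=\prod_{i=\tau(t)}^{t-1}P_i\big(\{\xi_{i+1}\}\mid\xi_{[i]}\big),\qquad R_t:=\{p_t>0\},\tag{4.1}$$

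where an empty product equals 1, and let $R_T:=H_T$. Denote by $v_{\mathcal B}(P)$ the least expected cost of an $R$-policy. Clearly $v_{\mathcal B}(P)\le v(P)$.

If all stages belong to $\mathcal B$, or if $P$ is discrete, then $v_{\mathcal B}(P)=v(P)$. If all transitions are nonatomic, then a decision at a stage outside $\mathcal B$ may use the data up to the next stage in $\mathcal B\cup\{T\}$. In that case, for $\mathcal B=\{1\}$, we obtain the two-stage relaxation (2.4) of [15].

**Proposition 4.1.** *Suppose that* (A1) *holds and that $s_t=0$ for all $t\notin\mathcal B$. Then, for every $P$, each valid bound satisfies $\mathbb E_P[L]\le v_{\mathcal B}(P)$, and each bound of level $\alpha$ satisfies $\mathbb P_P(L>v_{\mathcal B}(P))\le\alpha$.*

*Proof.* We may assume that $v_{\mathcal B}(P)<\infty$. We first observe that, when the tree is sampled from $P$,

$$\text{w.p.1 no history outside }R_t\text{ is the origin of two edges.}\tag{4.2}$$

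For $t\in\mathcal B$ there is nothing to prove. For $t\notin\mathcal B$, two such edges start at distinct nodes, whose last common ancestor lies at a stage at most $\tau(t)$. Given the history $h$ of the first node, the second has the same history with probability at most $p_t(h)$. This is zero for $h\notin R_t$.

Next we construct a random finitely supported law $P^k$, stage by stage, extending the resampling argument of [4, 12]. For each distinct history $h\in H_t$ already constructed, define values $\zeta_{h,1},\dots,\zeta_{h,k}$ as follows.

- If $h\in R_t$, draw them independently from $P_t(\cdot\mid h)$.
- If $h\notin R_t$, make one draw from $P_t(\cdot\mid h)$ and use it for all $k$ values.

Draws for distinct histories are independent. The transition kernel of $P^k$ at $h$ is the empirical law of these values.

To sample the tree from $P^k$, give each edge an independent uniform label $i\in\{1,\dots,k\}$. An edge with label $i$ that leaves the history $h$ receives the value $\zeta_{h,i}$. If the tree has $n$ edges, then with probability at least $1-n^2/k$ the edges of each stage have distinct labels. Conditionally on such labels, the sample has exactly the law of a sample from $P$. Indeed, if this holds up to stage $t$, then by (4.2) the edges leaving stage $t$ use distinct fresh draws from the correct kernels.

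Thus the law of a sample from $P^k$, averaged over $P^k$, is within $n^2/k$ in total variation of the law of a sample from $P$. The same argument applied to a single path shows that $\mathbb E[P^k]=P$.

Let $f(\xi)$ be the cost of an $R$-policy that is optimal for $P$. Under $P^k$ every history outside $R_t$ has a unique continuation. Hence $\xi_{[\sigma_t]}$ is a function of $\xi_{[t]}$ on the support of $P^k$, and the policy is nonanticipative there. It follows that

$$v(P^k)\le\int f\,dP^k,\qquad\mathbb E\int f\,dP^k=v_{\mathcal B}(P).\tag{4.3}$$

Let $L\ge-c$ be valid, and let $K>0$. Validity at $P^k$ and (4.3) give

$$\mathbb E_P[\min\{L,K\}]\le v_{\mathcal B}(P)+(K+c)n^2/k.$$

Letting $k\to\infty$ and then $K\to\infty$ proves the first assertion.

The total variation estimate also applies to the tree consisting of two independent paths. For bounded $g$ it gives $\mathbb E[(\int g\,dP^k)^2]\to(\int g\,dP)^2$. By truncation and $\mathbb E[P^k]=P$, it follows that $\int f\,dP^k\to v_{\mathcal B}(P)$ in probability. If $L$ has level $\alpha$ and $\varepsilon>0$, then

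$$\mathbb P_P\big(L>v_{\mathcal B}(P)+\varepsilon\big)\le\alpha+\mathbb P\Big(\int f\,dP^k>v_{\mathcal B}(P)+\varepsilon\Big)+\frac{n^2}k.$$

Let $k\to\infty$ and then $\varepsilon\to0$. $\square$

We now show that this ceiling is attained. A *block* consists of one sibling pair of each stage in $\mathcal B$, with its two scenarios, different pairs lying in different branches. A block uses at most $T$ branches.

**Proposition 4.2.** *Suppose that* (A1) *holds, and let $\alpha\in(0,1)$. There are bounds $L_N$, computed from the first $N$ of a sequence of independent blocks, that are valid and have level $\alpha$, and such that for every $P$,*

$$L_N\to v_{\mathcal B}(P)\quad\text{w.p.1}.$$

*If $v_{\mathcal B}(P)<\infty$, the convergence also holds in mean.*

*Proof.* The main task is to construct a countable family of bounded Borel functions $\varphi_j$ of one block such that

$$\mathbb E_P[\varphi_j]\le v(P)\ \text{ for all }j,\qquad\sup_j\mathbb E_P[\varphi_j]\ge v_{\mathcal B}(P),\qquad\text{for every }P.\tag{4.4}$$

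*Step 1: reduction to finitely many decisions.* Put

$$F_k(x,\xi):=\min\Big\{k,\ \min\big\{F(x',\xi):x'\in X_{[T]},\ \max_{t\le T}\|x'_t-x_t\|\le1/k\big\}\Big\}.$$

These functions satisfy (A1) and increase to $F$. Let problem $k$ have cost $F_k$ and decisions restricted to finite $1/k$-nets of the sets $X_t$. It satisfies (A2). Denote its values by $v^k$ and $v^k_{\mathcal B}$.

Rounding a policy to the nets shows that $v^k(P)\le v(P)$. Restricting the decisions can only raise the value, so Lemma 2.1(ii) gives $\liminf_kv_{\mathcal B}^k(P)\ge v_{\mathcal B}(P)$. It therefore suffices to obtain (4.4) for each problem $k$ and to take the union of the families. From now on the decision sets are finite and (A2) holds.

*Step 2: bounding a conditional mean.* Fix $t$, and write $\tau=\tau(t)$. Let $\xi',\xi''$ be the scenarios of the pair of stage $\tau$, and let $\zeta',\zeta''$ be their segments from stage $\tau+1$ to stage $t$. Choose the following objects:

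- a bounded Borel function $w:H_T\to\mathbb R$, an integer $m\ge1$ and a number $\lambda>0$;
- a level of the partitions of the segments, with $C',C''$ denoting the cells of $\zeta',\zeta''$;
- a set $I=I(\xi_{[\tau]})$ of at most $m$ cells, depending on the common history in a Borel way.

If $\tau=t$, the segments are empty and equal, and there is one cell. Write $w'=w(\xi')$ and $w''=w(\xi'')$, and define

$$\psi:=|w'|\mathbf 1_{\{C'\notin I\}}+\frac{m\lambda}2+\frac{\mathbf 1_{\{C'=C''\in I\}}}{2\lambda}\Big(w'w''\mathbf 1_{\{\zeta'=\zeta''\}}+|w'w''|\mathbf 1_{\{\zeta'\ne\zeta''\}}\Big).\tag{4.5}$$

We claim that for every law

$$\mathbb E[\psi]\ge\mathbb E|r|,\qquad\text{where }r:=\mathbb E[w\mid\xi_{[t]}].\tag{4.6}$$

Condition on $\xi_{[\tau]}$ throughout, and put $a_C:=\mathbb E[|r(\zeta')|\mathbf 1_{\{C'=C\}}]$. Given also $\zeta'$ and $\zeta''$, the variables $w'$ and $w''$ are independent. So the expression in parentheses in (4.5) has conditional mean at least $|r(\zeta')||r(\zeta'')|$, whether or not $\zeta'=\zeta''$. Since $\zeta'$ and $\zeta''$ are independent and identically distributed, the mean of $\psi$ is at least

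$$\sum_{C\notin I}a_C+\sum_{C\in I}\Big(\frac\lambda2+\frac{a_C^2}{2\lambda}\Big)\ge\sum_Ca_C.$$

This proves (4.6).

Now fix $P$, and suppose that $|w|\le b$, that $r=0$, and that $w=0$ when $\xi_{[t]}\notin R_t$. Let $I$ consist of the cells of conditional probability at least $1/m$ given $\xi_{[\tau]}$. If $p_t(\xi'_{[t]})\ge1/m$, then $C'\in I$. Therefore

$$\mathbb E_P[\psi]\le b\,P(0<p_t<1/m)+\frac{m\lambda}2+\frac{b^2}{2\lambda}\,\mathbb P_P(C'=C'',\ \zeta'\ne\zeta'').\tag{4.7}$$

The three terms can be made arbitrarily small by choosing, in this order, $m$ large, $\lambda$ small and the level high. For the last term we use that the partitions are nested and separate points.

*Step 3: the countable family.* Call a map *elementary* if it is constant on the cells of some level. Consider all functions

$$\varphi=D(\xi')-\sum_t\sum_{y\in X_{[t]}}\psi_{t,y},\tag{4.8}$$

where $\xi'$ is a fixed scenario of the block. Here $D$ is defined by (2.2) with rational-valued elementary penalties $g_t(y,\cdot)$. The function $\psi_{t,y}$ is (4.5) for $w=g_t(y,\cdot)$, with any $m$, any level, rational $\lambda$ and elementary $I$. This family is countable. Its members are valid by (4.6) and Lemma 2.2.

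Fix $P$, and temporarily allow Borel penalties and Borel maps $I$. For the penalties of Lemma 2.1(iii) we have $D\equiv v_{\mathcal B}(P)$, and (4.7) applies to every $\psi_{t,y}$. Thus $\mathbb E_P[\varphi]$ can be made arbitrarily close to $v_{\mathcal B}(P)$.

Keep $m$, $\lambda$ and the partition of the segments fixed in each $\psi_{t,y}$. Approximate each penalty in $P$-probability by uniformly bounded rational elementary functions. Approximate each map $I$ by elementary maps with values in its range, which preserves the restriction $|I|\le m$. Every scenario of the block has law $P$, so $\mathbb E_P[\varphi]$ converges under this approximation. This proves (4.4).

*Step 4: selection.* Let $|\varphi_j|\le b_j$, and let $\bar\varphi_j$ be the average of $\varphi_j$ over the $N$ blocks. Put

$$L_N:=\max_{j\le N}\Big\{\bar\varphi_j-\frac{b_j^2/2+\log(N/\alpha)}{\sqrt N}\Big\}.$$

By the law of large numbers and (4.4), $\liminf L_N\ge v_{\mathcal B}(P)$ w.p.1. If $v_{\mathcal B}(P)=\infty$, nothing remains to be proved. Otherwise, Proposition 4.1 gives $\mathbb E_P[\varphi_j]\le v_{\mathcal B}(P)$. Hoeffding's lemma gives $\mathbb E\exp\{\sqrt N(\bar\varphi_j-\mathbb E\varphi_j)\}\le e^{b_j^2/2}$. Summing over $j\le N$, we obtain

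$$\mathbb E_P\exp\big\{\sqrt N\,(L_N-v_{\mathcal B}(P))\big\}\le\alpha.\tag{4.9}$$

Validity follows from (4.9) by Jensen's inequality, and the level by Markov's inequality. The Borel–Cantelli lemma gives $\limsup L_N\le v_{\mathcal B}(P)$ w.p.1. Finally, (4.9) implies $\mathbb E_P(L_N-v_{\mathcal B}(P))_+\le N^{-1/2}$, and the $L_N$ are uniformly bounded from below. Hence the convergence also holds in mean. $\square$

For $t\ge2$ let $\beta_t$ be the number of branches containing a sibling pair of stage $t$, and let $\beta_1:=M_2$. A greedy choice finds $\lfloor\min_{t\in\mathcal B}\beta_t/T\rfloor$ blocks in disjoint sets of branches. Thus Proposition 4.2 applies to any sequence of trees with $\beta_t\to\infty$ for $t\in\mathcal B$. This leads to the counterpart of Proposition 3.3 for confidence bounds.

**Corollary 4.3.** *Consider a sequence of trees, and let $\alpha\in(0,1)$. If $\beta_t\to\infty$ for all $t\le T-1$, then every problem satisfying* (A1) *has valid bounds of level $\alpha$ that are consistent at every $P$ with $v(P)<\infty$. Otherwise, no bounds of level $\alpha$ for problem* (3.3) *converge to $v^*$ in probability under $P^*$.*

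*Proof.* The first assertion is Proposition 4.2 with $\mathcal B=\{1,\dots,T-1\}$.

For the second, suppose that $\beta_t\le c$ along a subsequence, for a fixed $t$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^c>\alpha$. Use the laws $P_\theta$ from the proof of Proposition 3.2, perturbing only stage $t$. Take $\gamma_1=\varepsilon$ if $t=1$, and $\gamma_t=\mathbf 1_{\{u_2\le\varepsilon\}}$ if $t\ge2$. In both cases $v(P_\theta)=v^*-\varepsilon$, and the same limiting argument gives

$$\mathbb E_{P^*}\big[\Lambda\,\mathbf 1_{\{L>v^*-\varepsilon\}}\big]\le\alpha.$$

If $t=1$, then $\Lambda\ge(1-\varepsilon)^c$. If $t\ge2$, note that $\ell_a=1$ at a node with one child. Hence $\Lambda=1$ whenever $u_2>\varepsilon$ in all the branches counted by $\beta_t$, an event of probability at least $(1-\varepsilon)^c$. In either case

$$\mathbb P_{P^*}(L\le v^*-\varepsilon)\ge(1-\varepsilon)^c-\alpha>0.\qquad\square$$

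The two notions of validity therefore impose different requirements. Take $N$ paths and give one node at each stage $2,\dots,T-1$ a total of $N$ children. Under (A2) this tree supports valid and consistent bounds. For $T\ge3$ it does not, in general, support consistent bounds of a prescribed level.

## 5 Conclusions

The conclusion of [15], that a consistent lower bound requires conditional sampling, holds for all bounds that are valid for every law. From independent paths with nonatomic transitions, no such bound exceeds the two-stage relaxation in expectation, whatever the sample size.

The amount of conditional sampling required is nevertheless small. For bounded costs that are continuous in the decisions, it suffices that the number of nodes added at each stage tend to infinity. If this branching is spread over a growing number of branches, one obtains confidence bounds as well, and hard constraints can be allowed.

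These results concern the information contained in a sample. The bounds of Propositions 3.3 and 4.2 come with no rate that is uniform in $P$, and are not proposed as efficient algorithms. The rate (3.2) assumes that a good penalty is available. The bound (3.1), on the other hand, is valid for any bounded approximate multipliers, and needs only deterministic pathwise optimization and inner products over sibling pairs. Dependent conditional samples and adaptively grown trees are not covered by our analysis.
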